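# A Lower Bound for the Covering Canadian Traveller Problem on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-Covering Canadian Traveller Problem ($k$-CCTP), a traveller must tour a known complete metric graph in which at most $k$ edges are blocked. A blockage becomes visible only at its endpoints. Hahn and Xefteris reduced the problem to Online Graph Exploration and obtained the competitive ratio $O(\log k)$, and a recent exploration algorithm lowers this to a constant. We prove that for deterministic algorithms this constant is at least $4+2\sqrt2\approx 6.83$. The bound is approached as $k$ grows. It holds when the vertices are known points on a line, and when their number is arbitrarily larger than $k$. We also prove a converse to the reduction: if the triangle inequality is relaxed by any factor greater than 1 and $k$ is unrestricted, the two problems have the same optimal deterministic ratio.

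## 1 Introduction

The Covering Canadian Traveller Problem (CCTP) of Huang and Liao [7] models a salesperson whose map is accurate except that some roads are closed. All locations and their pairwise distances are known in advance, but a closure is noticed only at an endpoint of the closed edge. The resulting tour is compared with the best tour of someone who knew the closures from the start. In $k$-CCTP there are at most $k$ closures.

Hahn and Xefteris [6] reduced $k$-CCTP to Online Graph Exploration, in which there is no map at all, and obtained an $O(\log k)$-competitive algorithm. Their matching lower bound concerns that algorithm only. They leave general lower bounds for $k$-CCTP to future work, and note that such bounds would carry over to exploration. Baligács, Coester and Zbysiński [2] have since found a constant-competitive exploration algorithm. A traveller can run it and ignore the map, so the remaining question is how small the constant can be.

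Lower bounds for exploration do not answer this question. There, the adversary may show the length of an edge and decide much later where it leads. In CCTP, the traveller immediately knows the distance from the far endpoint to every other vertex. The map could therefore allow a far smaller ratio than the reduction gives.

**Our Contribution.** We show that for every $c<4+2\sqrt2$ there is a $k$ for which no deterministic algorithm for $k$-CCTP is $c$-competitive (Theorem 1). We know of no earlier general lower bound above 2. The hard map is a set of points on the real line and does not depend on the algorithm. The number $n$ of points can grow while $k$ stays fixed, so the result covers the regime $k<n-1$ of [7]. The bound passes to exploration, for which the largest bound we know in the literature is 4 [1].

We then show that the map can improve the worst-case ratio only through the exact triangle inequality. For points on a line with costs $|x-y|^p$, for any $p>1$, the optimal deterministic ratio over all $k$ equals that of exploration (Theorem 6).

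## 2 Related Work

**Online Graph Exploration Problem.** The problem is due to Kalyanasundaram and Pruhs [8]. The deterministic lower bound rose from 2 [9] to $5/2$ [5], $10/3$ [4] and 4 [1].

We borrow several ideas from these works. Birx et al. [4], building on Dobrev et al. [5], nest adversarial blocks recursively. They let the agent arrive in the middle of a path, and use heavy edges that lead back to a vertex it has skipped. Baligács [1] gives blocks a fixed length and uses bundles of indistinguishable edges. Her proof that knowing $n$ does not help is the model for Theorem 6.

None of these weighted constructions maintains a metric fixed in advance. Ours does. It also differs in sending the traveller back repeatedly from one vertex, and in changing the adversary's strategy from one level of the recursion to the next.

**Canadian Traveller Problem.** In the path problem of Papadimitriou and Yannakakis [10], the optimal deterministic ratio with $k$ blockages is $2k+1$ [11]. That lower bound uses dead ends which the optimum ignores, whereas a covering tour must pay for them. Beaudou et al. [3] relate the path problem to linear search, and our Lemma 5 has a similar flavour.

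**Covering Canadian Traveller Problem.** Huang and Liao [7] obtained the ratio $O(\sqrt k)$ for $k<n-1$. Hahn and Xefteris [6] turn an $f(k)$-competitive exploration algorithm for $k+1$ vertices and an $\alpha$-approximation for metric TSP into an $(f(k)+2\alpha)$-competitive algorithm for $k$-CCTP.

## 3 Preliminaries

**Definition of $k$-CCTP.** A *map* is a complete graph with metric edge lengths and a source $s$. At most $k$ edges are blocked, and the other edges form a connected spanning subgraph. On reaching a vertex, the traveller learns which of its edges are blocked. The traveller must visit all vertices and return to $s$, and may repeat vertices and edges.

**Definition of the Online Graph Exploration Problem.** The task is the same, in an unknown connected graph with nonnegative weights. On reaching a vertex, the agent learns the names of its neighbours and the weights of its edges.

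**Competitive Ratio.** An algorithm is $c$-competitive if its cost ALG is at most $c\cdot\mathrm{OPT}$ on every instance, where OPT is the length of a shortest feasible tour. All algorithms are deterministic. They may know $k$ and use unlimited computation. Let $\rho_k$ and $\rho_{\rm ex}$ be the infima of the achievable ratios for $k$-CCTP and for exploration.

**Gadgets.** Our adversary builds a graph while the traveller walks in it. Each vertex receives a real *position* when it is created. The length of an edge is the distance between the positions of its endpoints, which may be zero. When the traveller first arrives at a vertex, the adversary may add edges there and must then show all of its edges. No edge is added at that vertex afterwards.

A *gadget* is an adversary strategy with a start $s$ and a target $t$, both at position 0. A play finishes when the traveller first reaches $t$, and the adversary then completes the graph. We require the following.

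- **(G1)** Every unfinished play can be continued to $t$.
- **(G2)** Over all plays, the number of vertices is bounded and only finitely many positions occur.
- **(G3)** The completed graph is connected, and the distance from $s$ to $t$ in it is 1.

For a finished play, let $T$ be the traveller's cost, and let $S$ be the length of a shortest $s$–$t$ walk through all vertices. Then $S\ge1$, and $S$ is bounded by (G2). Given $\rho\ge1$, a gadget has *deficit* $\kappa$ if every finished play satisfies
$$T+\kappa\ge\rho S .$$
For example, the path $s,u,t$ with $u$ at position $1/2$ has deficit $\rho-1$.

To *abandon* a play means to continue it to $t$ with an imaginary traveller and keep the resulting graph. This graph agrees with everything the real traveller has seen.

## 4 Bounding $k$-CCTP from Below

The aim is a gadget of deficit 0. We obtain it by showing that a nonnegative deficit can always be lowered, using many small copies of the current gadget.

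The improvement has two phases. In the first, the traveller either overpays or leaves a long trail of unvisited vertices, all near position 0. In the second, the traveller is led away from 0 and offered many edges back to it. The map cannot tell which of these edges lead onward and which lead into the trail.

**Theorem 1.** *For every $c<4+2\sqrt2$ there are integers $k$ and $n_0$ with the following property. For every $n\ge n_0$ there is a map of $n$ distinct points on the real line on which every deterministic algorithm has $\mathrm{ALG}>c\cdot\mathrm{OPT}$ for some set of at most $k$ blocked edges.*

*Proof.* We use the following lemma, whose proof takes up most of this section.

**Lemma 2.** *For every $1\le\rho<4+2\sqrt2$ there is a gadget of deficit 0.*

Assume $c\ge1$ and fix $c<\rho'<\rho<4+2\sqrt2$. Let $\Pi$ be the set of positions used by the gadget of Lemma 2, and let $\Delta$ be its diameter.

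*Fixing the vertex set.* Play $q$ copies of the gadget in series. Draw all inner vertices from a fixed *pool* that has sufficiently many vertices at each position of $\Pi$. When the last target is reached, join the unused pool vertices into a path in order of position, and join its ends to that target. This adds at most $2\Delta$ to the covering walk.

Each copy has $S\ge1$, so for large $q$ the combined strategy satisfies $T\ge\rho'S$. Call it a *block*, and let $\bar S$ bound its value of $S$.

*The map.* Place $q'$ *joints* at position 0, one of them the source, and order them cyclically. Give each consecutive pair its own pool. Let $n_0-1$ be the number of these vertices, and let $k=\binom{n_0}{2}$. Place the remaining $n-n_0+1$ *remote* vertices at position $Y=\Delta+2\rho'\bar S$.

Edges at remote vertices are never blocked. Every other edge is blocked unless a block adds it. A *jump* is a move from a remote vertex to a non-remote one, and costs at least $2\rho'\bar S$.

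Each block starts at whichever of its joints is visited first, and has the other joint as its target. An unfinished block is abandoned if the traveller jumps into its pool or reaches its target from outside. If it has not started, it is oriented arbitrarily. The algorithm is deterministic, so it behaves in the same way when the final set of blocked edges is fixed in advance.

*The cost.* Every joint other than the source is first reached in one of three ways: by a jump, from a pool into which the traveller has jumped, or by finishing a block. One jump accounts for at most two joints. Hence, with $g$ jumps, at most $2g+1$ blocks are abandoned. Let $\Sigma\ge q'$ be the sum of the values $S$ over all blocks. Then
$$\mathrm{ALG}\ge\rho'\big(\Sigma-(2g+1)\bar S\big)+2g\rho'\bar S=\rho'(\Sigma-\bar S),\qquad \mathrm{OPT}\le\Sigma+2Y .$$
For large $q'$, independent of $n$, the ratio exceeds a fixed number greater than $c$.

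Finally, make the points distinct by moving each by at most $\xi$. An algorithm for the new map can be run on the old one. Positive lengths change by a factor $1\pm O(\xi)$. OPT grows by at most $2\xi n^2$, since some optimal tour has at most $n^2$ edges. For small $\xi$ the ratio stays above $c$. ∎

**Corollary 3.** $4+2\sqrt2\le\lim_{k\to\infty}\rho_k\le\rho_{\rm ex}<\infty$.

*Proof.* The sequence $\rho_k$ is nondecreasing, so Theorem 1 gives the first inequality. The second holds because an exploration algorithm can be run on the unblocked edges. The third is [2, Theorem 1], which gives a deterministic constant-competitive exploration algorithm. ∎

### Lowering the deficit

Fix $\kappa,\lambda\ge0$ with
$$1+\kappa+\lambda=\rho<4+2\sqrt2 .$$
We now also let the adversary use *links*. A link joins two vertices at the same position but has length $\delta$, where $1/\delta$ is an integer. It stands for a small copy of a gadget. A link is *earned* if the traveller's first visit to one of its endpoints is made along it.

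Consider a play that ends on the first arrival at some vertex. Let

- $T$ be the traveller's cost,
- $D$ be the distance from the start to that vertex,
- $R$ be the total length of the links, and
- $S$ be the length of a shortest walk from the start to that vertex which visits every vertex and traverses every link.

The *surplus* of the play is
$$\Phi=T+\kappa D+\lambda R-\rho S .$$
Extending the play by a pendant link does not decrease $\Phi$. Extending it by a pendant ordinary edge of length $y$ decreases $\Phi$ by at most $\lambda y$.

**Lemma 4.** *There are positive integers $L,Q$, depending only on $\kappa$ and $\lambda$, with the following property. For all sufficiently small $\delta$ there is a strategy with links, with start and target at position 0, that satisfies (G1) and (G2). In each finished play, $D=L$, $R\le Q$, $\Phi\ge1$, and at most $Q$ links are unearned.*

*Proof of Lemma 2.* Let $\kappa\le\rho-1$ be the infimum of the deficits of gadgets. If $\kappa<0$ we are done, so suppose $\kappa\ge0$. Apply Lemma 4 with $\lambda=\rho-1-\kappa$. Let $\eta=1/(4Q)$, and take a gadget $\Gamma$ of deficit $\kappa+\eta$ whose value $S$ is at most $\bar S$. Choose $\delta$ so small that $Q\rho\bar S\delta\le1/4$.

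Replace each link by a copy of $\Gamma$, scaled by $\delta$ and translated to the position of the link. The copy starts at the endpoint visited first and sees only the moves made inside it. If it is unfinished when its other endpoint is reached from outside, or when the whole play ends, it is abandoned. Copies that never start are filled in by an arbitrary play.

The strategy of Lemma 4 sees each passage through a copy as a traversal of the link. It ignores excursions that return to the same endpoint. The combined strategy satisfies (G1) and (G2), and its $s$–$t$ distance is $L$.

Let $T',S'$ be its values, and let $T_e,S_e$ be those of the copy on link $e$. Every passage costs at least $\delta$, and the copy on an earned link was played to its end. In the covering walk, we can replace one traversal of each link by a covering walk of its copy, and the other traversals by shortest paths. Thus
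$$T'\ge T+\sum_{e\text{ earned}}(T_e-\delta),\qquad S'\le S+\sum_e(S_e-\delta).$$
For an earned link, $T_e+(\kappa+\eta)\delta\ge\rho S_e$, that is,
$$T_e-\delta\ge\rho(S_e-\delta)+(\lambda-\eta)\delta .$$
For an unearned link, the right-hand side is at most $\rho\bar S\delta$. Summing gives
$$T'-\rho S'\ge T-\rho S+(\lambda-\eta)R-Q\rho\bar S\delta\ge\Phi-\kappa L-\tfrac12\ge\tfrac12-\kappa L .$$
Scaling by $1/L$ yields a gadget of deficit $\kappa-1/(2L)$, a contradiction. ∎

### Sending the traveller back

The trail of unvisited vertices comes from the next lemma, which we prove after Lemma 4.

**Lemma 5.** *There are $\gamma,C>0$, depending only on $\kappa$ and $\lambda$, such that for every integer $\ell\ge5$ and all sufficiently small $\delta$ the adversary has a strategy with links, called a* fork, *with the following properties.*

*It starts at an entry at position 0 or 1, and places a bounded number of further vertices at the other of these two positions. It ends on the first arrival at an exit chosen during the play, and every play can be continued to its end. At the end, $1\le D\le\ell+C$, $R\le\ell+C$, at most $C$ links are unearned, and one of two outcomes holds.*

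- *The fork is* closed: *$\Phi\ge\gamma D$.*
- *The fork is* open: *$\Phi\ge-C$ and $D=\ell+1$. The exit is the free end of a pendant path $I$ of links of total length $\ell$. The entry and an unvisited vertex, called the* tip, *lie outside $I$.*

*Proof of Lemma 4.* Let $\alpha=\max(\kappa-2,0)$ and $\beta=\max(\lambda-1,0)$. If both are positive, then $\alpha+\beta=\rho-4<2\sqrt2$. So in all cases
$$\alpha\beta<2 .$$
Also $\kappa,\lambda\le6$, $\alpha\le4$ and $\beta\le5$. Choose integers
$$K\ge\frac{79}{2-\alpha\beta},\qquad J=12K+37,\qquad N=J(5K+19).$$
Then choose $\ell$ sufficiently large and put $w=K\ell$. Below, $O(1)$ denotes quantities bounded independently of $\ell$, $\delta$ and the play.

It suffices to bring the traveller to a new vertex $t'$ at position 0 with surplus at least 1. We call this *stopping*.

*Phase 1.* Starting at $s$, play forks in series, using each exit as the next entry. Each fork sees only the moves inside it. On the first arrival at an exit, let $U$ be the cost of the moves made inside forks that had already ended. The surplus $\Phi_0$ of the chain is at least $U$ plus the sum of the surpluses of its forks.

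If $\Phi_0\ge7$, stop by adding an edge of length at most 1 to $t'$. Otherwise continue, until $N$ forks have ended open. At each exit where we do not stop,
$$U+\gamma\sum_{\text{closed forks}}D\le7+NC .$$
Hence the number of forks is $O(1)$.

Suppose Phase 1 ends without stopping, at an exit $y_0$. Then $\Phi_0\ge-NC$, and the distance from $s$ to $y_0$ is $N\ell+O(1)$. No tip has been visited, since this would require walking back along a path $I$, and $U<\ell$ for large $\ell$.

Number the open forks backwards from $y_0$, with tips $f_1,\dots,f_N$ and paths $I_1,\dots,I_N$.

```
s ... f_N ==I_N== ... f_2 ==I_2== f_1 ==I_1== y_0 -- y_1 -- ... -- y_K -- gates
|------------- positions 0 and 1 ---------------|    -ℓ            -w       0
```
*Figure 1. The order of the pieces and their positions. Each tip stands for the part of the chain that contains it.*

*Phase 2.* As the traveller advances, extend the graph by a path of ordinary edges through $y_1,\dots,y_K$, with $y_i$ at position $-i\ell$. Join $y_K$ to $J$ new vertices at position 0, the *gates*.

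A *try* is a first arrival at a gate. A *checkpoint* is a try or a first arrival at some $y_i$ with $i\ge1$. The *waste* at a checkpoint is the cost incurred in Phase 2, minus $i\ell$ at $y_i$, or minus $2w$ at a try. It never decreases from one checkpoint to the next.

Let $E_j$ be the waste at try $j$. Let $X_j$ be $\ell$ times the largest index of a tip visited before try $j$, or 0 if there is none. Put $X_0=0$.

The adversary has a way to stop at each checkpoint.

- At $y_i$, it can join $y_i$ to a new vertex $t'$ at position 0 instead of continuing.
- At a try, it can call the current gate $t'$ and join all unvisited gates to it.

It stops as soon as this guarantees surplus at least 1. If it does not stop at try $j$, it joins the current gate to the unvisited tip of index $X_j/\ell+1$, by an edge of length at most 1. We show that it stops before running out of gates or tips.

Stopping at $y_i$ with waste $E$ gives surplus at least $E-2\lambda i\ell-O(1)$. So if the adversary does not stop there, and $\ell$ is large,
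$$E\le2\lambda i\ell+\ell. \tag{1}$$

Now consider stopping at try $j$, and compare with the end of Phase 1.

- $T$ has grown by $E_j+2w$, and $R$ is unchanged.
- $S$ has grown by at most $2w+1+2J$, because earlier gates can be visited from their tips.
- Every $s$–$t'$ path passes through $y_K$ and traverses each $I_r$ with $r>X_{j-1}/\ell+1$. So $D\ge N\ell-X_{j-1}-\ell+2w$.

The surplus is therefore at least $E_j-2\lambda w-\kappa(X_{j-1}+\ell)-O(1)$. If the adversary does not stop,
$$E_j\le2\lambda w+\kappa X_{j-1}+7\ell. \tag{2}$$

Put $H_j=E_j-\kappa X_j$. We claim that if the adversary has not stopped up to and including try $j$, then
$$H_j\ge(j-29)\ell\qquad\text{and}\qquad X_j\le j(5K+19)\ell. \tag{3}$$
By (2) we also have $H_j\le(12K+7)\ell$. So (3) implies $j\le J-1$, and the required tip and a further gate both exist. The claim thus shows that the strategy is well defined and stops by try $J$.

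For $j=1$, the claim is clear if $X_1=0$. Otherwise, let $y_i$, with $0\le i\le K$, be the farthest of the vertices $y_0,\dots,y_K$ reached before the first visit to the tip of index $X_1/\ell$. The waste at the next checkpoint is at least $2X_1+2i\ell$. By (1) or (2), it is at most $2\lambda i\ell+13\ell$. Hence $X_1\le\beta i\ell+7\ell$, and
$$\kappa X_1\le2X_1+\alpha X_1\le2X_1+2i\ell+28\ell\le E_1+28\ell .$$
This proves (3) for $j=1$.

For the inductive step, put $x=X_{j+1}-X_j$. Between the two tries, the traveller goes from position 0 to $-w$ and back, paying at least $2w$ on ordinary edges. If $x>0$, the traveller also crosses each $I_r$ with $X_j/\ell+1<r\le X_{j+1}/\ell$ in both directions, since these paths still consist of bridges. Therefore
$$E_{j+1}\ge E_j+2w+2x-2\ell .$$
Combining this with (2) for $j+1$ and $H_j\ge-28\ell$ gives $x\le\beta w+19\ell$. Consequently
$$H_{j+1}\ge H_j+2w-2\ell-\alpha x\ge H_j+(2-\alpha\beta)w-78\ell\ge H_j+\ell,$$
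which completes the proof of (3).

*Padding.* When the adversary stops, $D$, $R$ and the number of unearned links are bounded independently of $\delta$. All ordinary edges have integer length, so $D$ is a multiple of $\delta$. Let $L$ be an integer exceeding the bound on $D$. Append a path of links from $t'$ to $t$ that makes the distance exactly $L$. These links are all earned, and the surplus does not decrease. Properties (G1) and (G2) hold by construction. ∎

**Example.** This calculation is not needed for the proof, but it explains the constant. Suppose the traveller walks straight to $y_K$ and, after each failed try, clears the tips along a further length $x$ of the trail. Ignore terms of order $\ell$.

Stopping at the second try gives surplus $2w+2x-2\lambda w$, so the traveller needs $x\le(\lambda-1)w$. Each later try adds $2w+2x-\kappa x$, so the traveller also needs $(\kappa-2)x\ge2w$. Together these force $(\kappa-2)(\lambda-1)\ge2$, and hence $\rho\ge4+2\sqrt2$.

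### Building the trail

*Proof of Lemma 5.* Put $\mu=1+\kappa$. Choose $\varepsilon>0$ such that $\Lambda=\lambda+2\varepsilon$ satisfies $\Lambda+\mu<4+2\sqrt2$. Then
$$\Lambda+\mu<7\qquad\text{and}\qquad\Lambda(\mu-2)\le(1+\sqrt2)^2<6 .$$

*The strategy.* Join the entry to $M$ new vertices, the *doors*, by edges of length 1. The constant $M$ is fixed below. When the first door is visited, attach two links to it, forming a path $P$.

The two ends of $P$ are kept unvisited. The neighbour of an end on $P$ is a *front*. The *depth* of a front is its distance along $P$ to the nearest door on $P$. Initially the first door is both fronts, and we assign the traveller to either side. There are three kinds of events.

- *Step.* The traveller reaches the end on its current side. A new link is appended there.
- *Switch.* The traveller reaches the end on the other side. A new link is appended there, and this becomes the traveller's side.
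- *Landing.* The traveller reaches a new door. Choose a side whose front has the smaller depth $x$. Join the door by a link to the end on that side, and append a new link beyond the door. This becomes the traveller's side.

After each event the traveller stands at a front. Let $a$ be its depth and $b$ the depth of the other front. Let $m$ be the sum of the values $x$ over all landings so far, and let $\tau$ be the cost so far. Define the *budget*
$$B=\Lambda+1+\mu m+a+2b-\tau .$$
At the first door, $B=\Lambda$. Write primes for the values after an event.

A step costs at least $\delta$, so $B'\le B$ and $b'=b$. A switch costs at least $a+b+\delta$ and gives $a'=b+\delta$ and $b'=a$. Hence $B'\le B-2b$. A landing costs at least $a+2$ and gives $x=\min(a,b)$, $a'=0$ and $b'=\max(a,b)$. Hence $B'\le B+(\mu-2)x-2$.

The adversary tests each switch and each landing:
$$\text{switch: }\ B'\ge2b'+\min(b,2)-\kappa b,\qquad\quad\text{landing: }\ B'\ge2b'+\min(x,2).$$
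The construction ends in one of two ways.

- If a test fails, the fork is closed. The end on the traveller's side is called $f$, and the other end is the exit.
- If a step reaches depth $\ell$, the fork is open. No link is appended, the current vertex is the exit, and the other end is the tip $f$.

In both cases, all unvisited doors are joined to $f$ by edges of length 0.

*The number of landings is bounded.* A passed switch satisfies
$$2b'\le B+(\mu-3)b-\min(b,2). \tag{4}$$
A passed landing satisfies
$$2b'+\min(x,2)\le B'\le B+(\mu-2)x-2,\qquad x\le\min(b,b'). \tag{5}$$
We show by induction that, while all tests are passed, $B\le\Lambda$, $b\le3$, and each landing lowers $B$ by at least some $\theta>0$ that depends only on $\mu$ and $\Lambda$.

*Case $\mu\le3$.* We maintain $b\le\Lambda/2$. At a switch this follows from (4). At a landing,
$$(\mu-2)x\le\max\{0,(\mu-2)\Lambda/2\}<2,$$
because $(\mu-2)(7-\mu)\le4$ on $[2,3]$. So $B$ drops by a fixed amount, and $2b'\le B'\le\Lambda$.

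*Case $3<\mu<5$.* Here $\Lambda<4$, and we maintain $b\le2$. At a switch, (4) gives
$$2b'\le\Lambda+(\mu-4)b\le\max\{\Lambda,\Lambda+2\mu-8\}<4 .$$
At a landing, $x\le2$, so (5) gives $(5-\mu)x\le\Lambda-2$. Thus
$$(\mu-2)x\le\frac{(\mu-2)(\Lambda-2)}{5-\mu}<2,$$
where the last inequality is equivalent to $\Lambda(\mu-2)<6$. Again $B$ drops by a fixed amount, and $2b'\le\Lambda<4$.

*Case $\mu\ge5$.* Put $u=\mu-5$, so that $0\le u<2$ and $\Lambda+u<2$. We maintain $b\le2$ and $B+ub<2$. At a switch, (4) gives $2b'\le B+ub+b<2+b\le4$. Then
$$B'+ub'\le B-2b+\tfrac u2(2+b)\le\Lambda+u<2 .$$
No landing can pass, since (5) would give $2\le B+ux\le B+ub$. Take $\theta=1$.

After a passed landing, $B\ge0$. So at most $\Lambda/\theta$ landings pass, and with $M=\lfloor\Lambda/\theta\rfloor+3$ some door is unvisited when the construction ends. Every landing has $x\le3$, so $m\le3M$. Every switch ends at depth at most $4<\ell$, so no depth exceeds $\ell$. Each step or switch earns a link, so at most $2M$ links are unearned.

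*The surplus.* Let $d$ be the distance along $P$ from the exit to the nearest door, and let $d+r$ be the length of $P$. Then $D=1+d$ and $R=d+r$. A covering walk can enter through an unused door, visit $f$ and the other unused doors at no cost, and then follow $P$. So $S\le1+d+r$, and
$$\Phi\ge T-(1+d)-\lambda-\mu r. \tag{6}$$
From now on, $a,b,m,\tau,B$ denote the values after the last event.

In an open fork, $d=\ell$, $r\le b+m+2M\delta$ and $T\ge1+d$. Since $b\le3$ and $m\le3M$, inequality (6) gives $\Phi\ge-C$ for a suitable $C$. The path $I$ is the final segment of $P$ of length $\ell$.

In a closed fork, $d=b+\delta$ and $r\le a+m+2M\delta$. The traveller must still reach the outermost door on the exit side, either along $P$ or through the entry. Therefore $T\ge\tau+\min(a+m,2)+d$. Substituting this and the definition of $B$ into (6) gives
$$\Phi\ge2\varepsilon-2\mu M\delta+\big[\,2b+\min(a+m,2)-\kappa a-B\,\big].$$
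Because the last test failed, the bracket is at least $-\kappa\delta$. So $\Phi\ge\varepsilon$ for small $\delta$.

Moreover $a\le4$ and $B\le\Lambda+3\mu$, so the same inequality gives $\Phi\ge2b-51\ge D-53$. Hence $D\le(1+53/\varepsilon)\Phi$, and we take $\gamma=(1+53/\varepsilon)^{-1}$. In both outcomes, $D,R\le\ell+C$ for a suitable $C$. ∎

### A converse to the reduction

For $p>1$, a *$p$-map* is a finite family of points on the line, not necessarily distinct, with edge costs $|x-y|^p$. These costs satisfy the triangle inequality up to the factor $2^{p-1}$, which tends to 1 as $p\to1$.

**Theorem 6.** *For every $p>1$, the optimal deterministic competitive ratio of CCTP on $p$-maps, with no bound on the number of blocked edges, equals $\rho_{\rm ex}$.*

*Proof.* Exploration algorithms work on $p$-maps, so the ratio is at most $\rho_{\rm ex}$. Conversely, suppose some algorithm is $c$-competitive on all $p$-maps, and fix $\varepsilon>0$.

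Take any finite family $\mathcal F$ of exploration instances with vertex names in $\mathbb N$. We construct an algorithm that is $c(1+\varepsilon)$-competitive on $\mathcal F$. Each start vertex $s$ can be treated separately.

Let $A$ be the set of names in $\mathcal F$. Let $w_0$ be its least positive weight, or 1 if there is none. Choose $\zeta>0$ with $\zeta\le\varepsilon w_0$ and $c\zeta<w_0$. Let $\Pi$ be a finite set of reals containing 0 and the $p$-th roots of all weights in $\mathcal F$. Since $p>1$, we can refine $\Pi$ until the $p$-th powers of its consecutive gaps sum to at most $\zeta/(2|A|)$.

The map has vertex set $A\times\Pi$, with $(v,x)$ at position $x$ and source $(s,0)$. For $G\in\mathcal F$, the unblocked edges are:

- the edges between consecutive points of each *row* $\{v\}\times\Pi$;
- the edge from $(u,0)$ to $(v,w^{1/p})$, for each edge $uv$ of $G$ with $u<v$ and weight $w$;
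- the edge from $(v^*,0)$ to $(v,0)$, for each name $v$ absent from $G$, where $v^*$ is the last vertex of $G$ whose row the traveller enters for the first time.

The explorer simulates the traveller. It stands at $v$ while the traveller is in row $v$, and at $v^*$ while the traveller is in the row of an absent name. On first reaching $v$, the explorer learns the edges at $v$. It also learns whether $v=v^*$, since this holds exactly when no known vertex remains unvisited. So it can report all blockages in row $v$.

The explorer pays at most $c(\mathrm{OPT}(G)+\zeta)$. If $\mathrm{OPT}(G)>0$, this is at most $c(1+\varepsilon)\mathrm{OPT}(G)$. If $\mathrm{OPT}(G)=0$, the cost is less than $w_0$ and hence zero.

It remains to obtain one algorithm for all instances. We may assume that an explorer chooses, for each history, one of the finitely many known unvisited vertices and walks there by a shortest route through visited vertices. At the end it returns by a shortest path. Such strategies form a product of finite sets, which is compact.

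The cost on one instance depends on finitely many choices, so being $c(1+\varepsilon)$-competitive on that instance is a closed condition. Any finitely many of these conditions can be met together, so all of them can. Thus $\rho_{\rm ex}\le c(1+\varepsilon)$ for every $\varepsilon>0$. ∎

## 5 Concluding Remarks

The logarithmic guarantee of [6] can be replaced by a constant [2], but no deterministic algorithm achieves a constant below $4+2\sqrt2$ for all $k$, even on a line. We do not claim that this value is optimal. Our adversary is adaptive, so the proof gives no bound for randomized algorithms.

The main question left open is whether $\lim_k\rho_k=\rho_{\rm ex}$ for exactly metric maps. The proof of Theorem 6 does not extend to $p=1$, because a finely subdivided row then costs its full length. Any algorithm that beats $\rho_{\rm ex}$ for all $k$ must rely on the triangle inequality holding exactly.
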